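\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Diffusions with Infinitely Divisible Finite Dimensional Distributions
and a Multivariate Log-Convexity Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask which stationary diffusions, besides the Ornstein--Uhlenbeck process,
have infinitely divisible finite dimensional distributions. We consider regular one dimensional
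diffusions with continuous, non-degenerate coefficients which spend no time at the boundary.
We show that, up to an affine change of variable, every other example solves
$dX_t=b(X_t)dt+\sqrt{2X_t}\,dW_t$ on the positive half line. Conversely, a stationary solution
is infinitely divisible whenever $b$ is $C^2$, $0<b(0)\le1$, and an explicit potential computed
from $b$ is concave. This gives an infinite dimensional family of non-affine examples and, as a
limit, the square of stationary reflected Brownian motion with negative drift.
The main tool is a multivariate version of the theorem that log-convex densities are infinitely
divisible. It also extends the Griffiths--Bapat characterization of infinitely divisible Gaussian
squares to fields with one or two components and potentials concave in the squared field, and it
produces birth and death chains outside the classification stated by Wolpert and Brown.

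\vspace{0.2in} \noindent {\small \textsc{Keywords:}}
\begin{minipage}[t]{4.3in}{\small \sc Infinitely divisible process, Ornstein--Uhlenbeck process,
Squared Bessel process, Log-convexity, Permanental vector, Isomorphism theorem}
\end{minipage}
\end{abstract}

\section{Introduction}

We study stationary Markov processes which are infinitely divisible (ID), in the sense that all
their finite dimensional distributions are infinitely divisible. Shiga and Watanabe \cite{SW}
determined the diffusions on the half line which are additive within a family of Markov processes.
Duffie, Filipovi\'c and Schachermayer \cite{DFS} showed, under regularity conditions, that this kind
of decomposability characterizes affine processes. In both papers the convolution roots are required
to be Markov. We make no such requirement, and the answer turns out to be very different.

The stationary solution of the Ornstein--Uhlenbeck (OU) equation
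\[
dX_t=-\beta X_t\,dt+dW_t, \qquad \beta>0,
\]
is reversible, Markov and ID, and it has continuous paths. By Doob's theorem \cite{Doob} it is
essentially the only stationary Gaussian process with these properties. Its usual non-Gaussian
generalizations give up some of them. The L\'evy driven OU processes \cite{Sato} have jumps.
The diffusions of Bibby, Skovgaard and S{\o}rensen \cite{BSS} have a prescribed marginal, but their
joint laws need not be ID. The generalized coverage processes of Makatis and Zazanis \cite{MZ}
(see also the trawl processes of Barndorff-Nielsen \cite{BN}) are reversible and ID with an arbitrary
ID marginal, but they are built from rectangular pulses and are in general not Markov.
The discussion of path continuity in \cite{MZ} leads one to ask when all the properties can be kept.
The only non-Gaussian example of which we are aware is the Cox--Ingersoll--Ross (CIR) process
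\begin{equation} \label{CIR}
dX_t=(\alpha-\beta X_t)\,dt+\sqrt{2X_t}\,dW_t, \qquad \alpha,\beta>0,
\end{equation}
for which see \cite{SW} and Wolpert \cite{Wolpert}.

We show that the diffusion coefficient in (\ref{CIR}) is forced, but the drift is not.
Among regular stationary diffusions with continuous, non-degenerate coefficients and no sticky
boundary, every ID process other than OU lives on a half line and has square root volatility
(Theorem \ref{th:necessary}). In the other direction, $\alpha-\beta x$ may be replaced by any $C^2$
drift $b$ which admits a stationary law, provided that $\alpha=b(0)\in(0,1]$ and
\begin{equation} \label{potential}
V(x)\;:=\;\frac{b'(x)}{2}+\frac{(b(x)-\alpha)(b(x)+\alpha-2)}{4x}
\end{equation}
is concave (Theorem \ref{th:sufficient}). For (\ref{CIR}) the function $V$ is affine.
This condition is sufficient; we do not determine the exact set of admissible drifts.

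The construction rests on a general criterion. By the theorems of Kaluza \cite{Kaluza}, Goldie
\cite{Goldie} and Steutel \cite{Steutel}, log-convex laws on the half line are ID. We prove that an
M-matrix permanental law of index at most one remains ID when it is multiplied by arbitrary
log-convex functions of the coordinates and normalized (Theorem \ref{th:permanental}). As a
consequence, the criterion of Griffiths \cite{Griffiths} and Bapat \cite{Bapat} for Gaussian squares
holds unchanged for fields with one or two components whose potentials are nondecreasing and
concave in the squared field (Theorem \ref{th:GB}).

\section{The exponential distribution and a shift identity}

Let $\bR_+=[0,\infty)$ and let $\cL$ be the cone of Laplace transforms of finite positive measures
on $\bR_+^n$. We call a finite family of pairs $(c_j,s_j)\in\bR\times\bR^n_+$ a {\em test} if
\[
\sum_j |c_j|\le 1 \qquad\mbox{and}\qquad \sum_j c_je^{-s_j\cdot x}\ge0 \quad\mbox{for all }x\in\bR^n_+ .
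\]
Bernstein's theorem in several variables (see \cite[Chapter 4]{BCR} and \cite[Chapter 4]{Bochner})
gives three equivalent conditions on a continuous function $F:\bR^n_+\to\bR$:
\begin{itemize}
\item[(i)] $F\in\cL$;
\item[(ii)] $\sum_jc_jF(s_j)\ge0$ for every test;
\item[(iii)] $F$ is completely monotone on $(0,\infty)^n$, i.e.\ $(-1)^{|k|}\partial^kF\ge0$ for every multi-index $k$.
\end{itemize}
Thus pointwise limits and positive mixtures of elements of $\cL$ belong to $\cL$ whenever they are
finite and continuous. The cone $\cL$ is also closed under products.

For a finite nonzero measure $\mu$ on $\bR^n_+$ we write
\[
\langle g\rangle_\mu(s)\;:=\;\frac{\int g(x)e^{-s\cdot x}\mu(dx)}{\int e^{-s\cdot x}\mu(dx)},\qquad s\in\bR^n_+ .
\]
Let $\cH$ be the set of continuous functions $h:\bR^n_+\to[0,1]$ which depend on {\em a single
coordinate} and are nondecreasing in it.

An exponential random variable conditioned to exceed $y$ has the law of the original variable plus $y$.
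Correspondingly, for $\mu(dx)=e^{-\beta x}dx$ on $\bR_+$ and $h\in\cH$, integration by parts gives
\begin{equation} \label{exponential}
\langle h\rangle_\mu(s)\;=\;h(0)+\int_0^\infty e^{-(\beta+s)y}\,dh(y),
\end{equation}
which belongs to $\cL$. For the geometric measure $\sum_{k\geq0} e^{-\beta k}\delta_k$ the same holds, with
the integral replaced by $\sum_{k\ge1}(h(k)-h(k-1))e^{-(\beta+s)k}$. This is the property that we
shall carry over to dependent variables.

\begin{definition}
A finite nonzero measure $\mu$ on $\bR^n_+$ has the {\em shift property} if
$\langle h\rangle_\mu\in\cL$ for every $h\in\cH$.
\end{definition}

By uniqueness of Laplace transforms, this says that $h\mu=\mu*\kappa$ for a positive measure $\kappa$,
whose mass is $\langle h\rangle_\mu(0)\le1$. In words, biasing one coordinate upwards amounts to
adding an independent nonnegative vector. For every measurable $g\ge0$ we then have
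\begin{equation} \label{shift}
\langle hg\rangle_\mu(s)\;=\;\int e^{-s\cdot y}\,\langle g(\cdot+y)\rangle_\mu(s)\,\kappa(dy).
\end{equation}

\begin{proposition} \label{prop:basic}
Suppose that $\mu$ has the shift property.
\begin{itemize}
\item[(a)] The probability measure proportional to $\mu$ is ID.
\item[(b)] $\langle h_1\cdots h_k\rangle_\mu\in\cL$ for all $h_1,\ldots,h_k\in\cH$.
\item[(c)] If $c\in\bR^n$ and $e^{c\cdot x}\mu(dx)$ is finite, then it has the shift property.
\end{itemize}
Moreover, the shift property passes to marginals and to nonzero weak limits.
\end{proposition}
\begin{proof}
Let $L$ be the Laplace transform of $\mu$. On $(0,\infty)^n$ the functions
$\langle x_i\wedge k\rangle_\mu\in\cL$ converge, with all their derivatives, to
$\langle x_i\rangle_\mu=-\partial_i\log L$. This function is therefore completely monotone.
For $\theta>0$ we have $-\partial_iL^\theta=\theta\langle x_i\rangle_\mu L^\theta$. Leibniz's rule and
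induction on the order of the derivative show that $L^\theta$ is completely monotone, which proves (a).

Part (b) follows from (\ref{shift}) by induction on $k$, since $h(\cdot+y)\in\cH$ when $h\in\cH$.
For (c), multiply $h\mu=\mu*\kappa$ by $e^{c\cdot x}$, which distributes over convolution.
Passing to a marginal amounts to setting some coordinates of $s$ equal to zero. Finally, weak
convergence of the measures implies pointwise convergence of $\langle h\rangle_\mu$ to a continuous limit.
\end{proof}

\section{Infinitely divisible laws with log-convex weights}

We call $w:\bR_+\to(0,\infty]$ {\em log-convex} if $\log w$ is the supremum of a sequence of affine
functions. This includes $e^{-V}$ for every continuous concave $V$, the function $x^{\alpha-1}$ for
$\alpha\le1$, and log-convex sequences (interpolate the logarithm linearly). The fact that we need is
that, for finite $w$ and $y\ge0$, the ratio $w(x+y)/w(x)$ is nondecreasing in $x$. The main step is the
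following lemma.

\begin{lemma} \label{le:step}
Let $\mu$ have the shift property. Let $w$ be a continuous, nonincreasing, log-convex function of one
coordinate, with $w(0)=1$ and $w\ge\epsilon$ for some $\epsilon\in(0,1)$. Then $w\mu$ has the shift property.
\end{lemma}
\begin{proof}
For $y\in\bR^n_+$ put
\[
g_y(x)\;:=\;\frac{w(x+y)}{w(x)}-w(y).
\]
This is a continuous nondecreasing function of one coordinate. It vanishes at the origin and is at most
$1-\epsilon$. Hence $g_y/(1-\epsilon)\in\cH$.

Let $h\in\cH$ and write $h\mu=\mu*\kappa$. Apply (\ref{shift}) with $g=w$ and divide by
$\langle w\rangle_\mu$ to obtain
\begin{equation} \label{recursion}
\langle h\rangle_{w\mu}(s)\;=\;\int e^{-s\cdot y}w(y)\,\kappa(dy)
+\int e^{-s\cdot y}\langle g_y\rangle_{w\mu}(s)\,\kappa(dy).
\end{equation}
Let $\iota$ be the infimum of $\sum_jc_j\langle h\rangle_{w\mu}(s_j)$ over all $h\in\cH$ and all tests,
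so that $-1\le\iota\le0$. Apply a test $(c_j,s_j)$ to (\ref{recursion}). The first term on the right
belongs to $\cL$ and makes a nonnegative contribution. For each $y$ the family
$(c_je^{-s_j\cdot y},s_j)$ is again a test, and therefore
\[
\sum_jc_je^{-s_j\cdot y}\langle g_y\rangle_{w\mu}(s_j)\;\ge\;(1-\epsilon)\iota .
\]
Since $\kappa$ has mass at most one, it follows that $\iota\ge(1-\epsilon)\iota$. Thus $\iota=0$, and
Bernstein's theorem gives $\langle h\rangle_{w\mu}\in\cL$.
\end{proof}

\begin{theorem} \label{th:weights}
Let $\mu$ have the shift property and let $w_1,\ldots,w_n$ be log-convex. If the measure
$w_1(x_1)\cdots w_n(x_n)\,\mu(dx)$ is finite, then it has the shift property. In particular, it is
proportional to an ID law.
\end{theorem}
\begin{proof}
Suppose first that each $\log w_i$ is the maximum of finitely many affine functions, and let $c_i$ be
the largest slope. Then $w_i(r)=w_i(0)e^{c_ir}\widetilde w_i(r)$, where $\widetilde w_i$ satisfies the
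hypotheses of Lemma \ref{le:step}. Apply that lemma $n$ times, and then Proposition \ref{prop:basic}(c).
General log-convex weights are increasing limits of weights of this kind, and the corresponding
measures converge in total variation.
\end{proof}

To use Theorem \ref{th:weights} we need dependent laws from which to start. For $0<\alpha\le1$ let
$m$ denote either of the two measures
\begin{equation} \label{m}
m(dr)=r^{\alpha-1}dr \qquad\mbox{or}\qquad m=\sum_{k\ge0}\frac{\Gamma(k+\alpha)}{k!}\,\delta_k .
\end{equation}

\begin{lemma} \label{le:base}
Let $\mu$ be a finite nonzero measure on $\bR_+^n$. Suppose that, for each $i$ and each $s\in\bR^n_+$,
the $i$th marginal of $e^{-s\cdot x}\mu(dx)$ has the form
\begin{equation} \label{affine}
A_i(s)\,e^{-rB_i(s)}\,m(dr),
\end{equation}
where $e^{-yB_i}\in\cL$ for every $y$ in the support of $m$. Then $\mu$ has the shift property.
\end{lemma}
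\begin{proof}
Put $\beta=B_i(0)$. Since $\mu$ is finite, $\beta>0$. Since the elements of $\cL$ are nonincreasing,
$B_i(s)\ge\beta$. Both $r^{\alpha-1}$ and $\Gamma(k+\alpha)/k!$ are log-convex. Hence
$e^{-\beta r}m(dr)$ has the shift property, by (\ref{exponential}), its geometric analogue and
Theorem \ref{th:weights}. Thus, if $h\in\cH$ depends on $x_i$, there is a finite measure $\kappa$ on the
support of $m$ such that
\[
\langle h\rangle_\mu(s)\;=\;\int e^{-y(B_i(s)-\beta)}\,\kappa(dy).
\]
The right hand side is a mixture of elements of $\cL$.
\end{proof}

An {\em M-matrix} is a matrix $Q=c\,{\rm Id}-P$, where $P$ has nonnegative entries and spectral radius
less than $c$. It need not be symmetric. Write $S={\rm diag}(s_1,\ldots,s_n)$. The laws with Laplace
transform
\begin{equation} \label{permanental}
\left(\frac{\det (Q+S)}{\det Q}\right)^{-\alpha}
\end{equation}
are the permanental laws of index $\alpha$. They are the occupation fields of Poisson ensembles of
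Markov loops (see Le Jan \cite{LeJan}).

\begin{theorem} \label{th:permanental}
Let $\mu$ have Laplace transform (\ref{permanental}), where $Q$ is an M-matrix and $0<\alpha\le1$.
If $w_1,\ldots,w_n$ are log-convex and $w_1(x_1)\cdots w_n(x_n)\,\mu(dx)$ is a probability measure,
then this measure has the shift property and is ID.
\end{theorem}
\begin{proof}
With $D=(c\,{\rm Id}+S)^{-1}$ we have
\begin{equation} \label{Neumann}
(Q+S)^{-1}=\sum_{k\ge0}(DP)^kD ,
\end{equation}
so all the entries of $(Q+S)^{-1}$ belong to $\cL$. Fix $i$, and let $Q'$, $S'$ be obtained by deleting
the $i$th row and column. Then $Q'$ is again an M-matrix, and $\det(Q+S)=\det(Q'+S')B_i(s)$, where
\[
B_i(s)\;=\;Q_{ii}+s_i-\sum_{j,k\ne i}P_{ij}\,(Q'+S')^{-1}_{jk}\,P_{ki}\;>\;0 .
\]
The sum belongs to $\cL$, and so $e^{-yB_i}\in\cL$ for $y\ge0$. Replacing $s_i$ by $s_i+t$ adds $t$ to
$B_i(s)$ and leaves $\det(Q'+S')$ unchanged. Inverting the Laplace transform in $t$ gives (\ref{affine})
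with $m(dr)=r^{\alpha-1}dr$. Now apply Lemma \ref{le:base} and Theorem \ref{th:weights}.
\end{proof}

\begin{remark}
For $n=1$ and $\alpha=1$ this is Steutel's theorem \cite{Steutel}. The shift property of a log-convex
sequence is essentially the inclusion theorem for N\"orlund means in Hardy \cite[Chapter IV]{Hardy}.
Some restriction on $\alpha$ is needed even for $n=1$. If $\alpha>2$, then
$(1-it)^{-\alpha}+c(\beta-it)^{-\alpha}$ has a real zero $t$ for large $\beta$ and a suitable $c>0$, so the
log-convex weight $1+ce^{-(\beta-1)x}$ destroys the infinite divisibility of the gamma law.
\end{remark}

\section{Squares of non-Gaussian fields. The Griffiths--Bapat criterion and its generalization}

Griffiths \cite{Griffiths} and Bapat \cite{Bapat} showed that the squared coordinates of a non-degenerate
centered Gaussian vector are jointly ID exactly when a change of signs turns its inverse covariance
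into an M-matrix. Eisenbaum and Kaspi \cite{EK} connected this with Green functions and with the
isomorphism theorem of Dynkin \cite{Dynkin}. For interacting fields, the representation of Brydges,
Fr\"ohlich and Spencer \cite{BFS} also shifts the squared field by the local times of a walk, but the
walk and the field are then dependent. Part (b) below gives an independent shift.

Let $d\in\{1,2\}$, and let $J$ be a real symmetric matrix with zero diagonal. Consider random vectors
$\phi_1,\ldots,\phi_n\in\bR^d$ with joint density proportional to
\begin{equation} \label{field}
\exp\Big(\sum_{i<j}J_{ij}\,\phi_i\cdot\phi_j-\sum_iV_i(|\phi_i|^2)\Big),
\end{equation}
which we assume to be integrable. The Gaussian case is that of linear $V_i$.

\begin{theorem} \label{th:GB}
Suppose that $d\in\{1,2\}$ and that each $V_i$ is continuous, nondecreasing and concave on $\bR_+$.
Let $X=(|\phi_1|^2,\ldots,|\phi_n|^2)$.
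\begin{itemize}
\item[(a)] $X$ is ID if and only if there are signs $\sigma_i\in\{-1,1\}$ such that
$\sigma_i\sigma_jJ_{ij}\ge0$ for all $i,j$.
\item[(b)] If $J$ has nonnegative entries and $X$ has finite mean, then for all $i,j$ there is a finite
positive measure $\kappa_{ij}$ on $\bR^n_+$ such that, for all bounded measurable $F$,
\[
\bE[\phi_i\cdot\phi_j\,F(X)]\;=\;\int\bE[F(X+y)]\,\kappa_{ij}(dy).
\]
\end{itemize}
\end{theorem}
\begin{proof}
We treat sufficiency, necessity and (b) in turn.

\paragraph{Part 1. Sufficiency.}
Replacing $\phi_i$ by $\sigma_i\phi_i$, we may assume that $J\ge0$. For large $c$ the matrix
$Q=c\,{\rm Id}-J/2$ is a positive definite M-matrix. Under the Gaussian density proportional to
$\exp(-\sum_{i,j}Q_{ij}\phi_i\cdot\phi_j)$, the law $\mu$ of $X$ has Laplace transform (\ref{permanental})
with $\alpha=d/2$. Under (\ref{field}) the law of $X$ is proportional to $w\mu$, where
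$w(x)=\prod_ke^{cx_k-V_k(x_k)}$. Theorem \ref{th:permanental} applies.

\paragraph{Part 2. Necessity.}
If no such signs exist, the graph with edges $\{ij:J_{ij}\ne0\}$ has a cycle along which the product of
the $J_{ij}$ is negative. A shortest such cycle has no chord. Label its vertices $1,\ldots,\ell$, where
$\ell\ge3$.

Weight (\ref{field}) by $e^{-\lambda\sum_iX_i}$, with $\lambda\ge1$, and put $\eta_i=\sqrt\lambda\,\phi_i$.
If $X$ is ID, so is $(|\eta_i|^2)_i$, since exponential tilting and scaling preserve infinite
divisibility. The law of $\eta$ is proportional to $e^{zH}\rho_\lambda$ with $z=1/\lambda$. Here
$H=\sum_{i<j}J_{ij}\eta_i\cdot\eta_j$, and $\rho_\lambda$ is the product of the probability densities
proportional to $\exp(-|\eta_i|^2-V_i(|\eta_i|^2/\lambda))$. These densities are bounded by
$Ce^{-|\eta_i|^2}$ uniformly in $\lambda$, and they have a Gaussian limit as $\lambda\to\infty$. Hence
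\[
G_\lambda(z,s)\;:=\;\log\int\exp\Big(zH+\sum_is_i|\eta_i|^2\Big)d\rho_\lambda
\]
is analytic and uniformly bounded on a complex neighborhood of the origin which does not depend on
$\lambda$.

Expand $G_\lambda$ in powers of $z$. The constant term is a sum of functions of single coordinates of $s$.
For $k\geq1$, the coefficient of $z^k/k!$ is the sum, over $k$-tuples of edges, of the joint cumulants of the
variables $J_{ij}\eta_i\cdot\eta_j$ under the product law tilted by $s$. By independence and symmetry,
such a cumulant vanishes unless the edges form a connected multigraph with even degrees. It depends on
$s_i$ only if this multigraph contains the vertex $i$. A connected multigraph with even degrees which
contains $1,\ldots,\ell$ has at least $\ell$ edges. As there are no chords, equality holds only for our
cycle, whose cumulant is $d^{1-\ell}J_{12}\cdots J_{\ell1}\prod_{i\le\ell}\bE|\eta_i|^2$. Therefore
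\[
\partial_{s_1}\cdots\partial_{s_\ell}G_\lambda(z,0)\;=\;
z^\ell d^{1-\ell}J_{12}\cdots J_{\ell1}\prod_{i\le\ell}\mathsf{Var}_{\rho_\lambda}(|\eta_i|^2)+O(z^{\ell+1}),
\]
uniformly in $\lambda$. This is negative for $z=1/\lambda$ and $\lambda$ large. But it is the joint cumulant
of $|\eta_1|^2,\ldots,|\eta_\ell|^2$, and for a nonnegative ID vector with L\'evy measure $\nu$ that
cumulant equals $\int y_1\cdots y_\ell\,\nu(dy)\ge0$. Thus $X$ is not ID.

\paragraph{Part 3. The isomorphism identity.}
For the Gaussian field of Part 1, the ratio
\begin{equation} \label{ratio}
\bE[\phi_i\cdot\phi_j\,e^{-s\cdot X}]\,\big/\,\bE[e^{-s\cdot X}]
\end{equation}
equals $\frac d2(Q+S)^{-1}_{ij}$. By (\ref{Neumann}) it is the Laplace transform of a positive measure
$\kappa$. Hence the law of $X$ weighted by $\phi_i\cdot\phi_j$ is $\mu*\kappa$. Multiplying by $w$, we
find that for the field (\ref{field}) the ratio (\ref{ratio}) equals
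\[
\int e^{-s\cdot y}\,e^{c\sum_ky_k}\,
\Big\langle\prod_ke^{V_k(x_k)-V_k(x_k+y_k)}\Big\rangle_{w\mu}(s)\;\kappa(dy).
\]
Each factor of the product belongs to $\cH$, so the integrand is in $\cL$ by Proposition
\ref{prop:basic}(b). The ratio is continuous on $\bR^n_+$ because $X$ has finite mean. It is therefore
the Laplace transform of a finite measure $\kappa_{ij}$, which proves (b).
\end{proof}

When the sign condition holds it follows that all the joint cumulants of $X$ which exist are nonnegative.
It also follows that $\bE e^{-s\cdot X}\ne0$ for all complex $s$ with ${\rm Re}\,s_i\ge0$.

\section{Stationary diffusions and birth and death chains}

\subsection{The form of the diffusion coefficient}

By a {\em stationary diffusion} we mean a stationary, regular, strong Markov process $X$ with continuous
paths in an interval with interior $I$, which satisfies the following two conditions.
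\begin{itemize}
\item[(D.1)] $\bP(X_0\in I)=1$.
\item[(D.2)] There are continuous functions $a>0$ and $b$ on $I$ such that
$f(X_t)-\int_0^t(af''+bf')(X_s)ds$ is a martingale whenever $f\in C^2$ and $f'$ has compact support in $I$.
\end{itemize}
Reflecting boundaries are allowed. We use the following standard facts (see \cite{IM} and
\cite{Kallenberg}). The process is reversible, and its marginal density is proportional to
$a^{-1}\exp\int b/a$. The law of $(X_0,X_t)$ tends to the product law as $t\to\infty$. The transition
operators $P_t$ map bounded continuous functions to functions continuous on $I$.

\begin{theorem} \label{th:necessary}
Let $X$ be a stationary diffusion which is ID. Then, after an affine change of variable, either $X$ is
an OU process, or $I=(0,\infty)$ and $a(x)=x$.
\end{theorem}
\begin{proof}
We first show that $a$ is affine and then examine the two resulting cases.

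\paragraph{Part 1. The vector $(X_0,a(X_0))$ is ID.}
Given $X_0=x\in I$, the process $\delta^{-1/2}(X_{\delta t}-x)$ converges in law to $\sqrt{2a(x)}\,W_t$ as
$\delta\to0$. Linear images and weak limits of ID vectors are ID. Hence, for independent standard normal
variables $N_j$, the vector $(X_0,\sqrt{2a(X_0)}N_1,\ldots,\sqrt{2a(X_0)}N_n)$ is ID for every $n$. Its
characteristic function is $\Phi(u,|v|^2)$, where
\[
\Phi(u,r)\;:=\;\bE\, e^{iuX_0-ra(X_0)}.
\]
Fix $k\ge1$. The characteristic functions $\Phi^{1/k}(u,|v|^2)$ are consistent in $n$, so they define a
sequence $(\xi,\eta_1,\eta_2,\ldots)$. Given $\xi$, the law of $(\eta_j)$ is invariant under rotations of
finitely many coordinates. By the Schoenberg--Freedman theorem \cite{Kallenberg}, such a law is a scale
mixture of i.i.d.\ centered normal sequences. Thus there is a random variable $A\ge0$ with
$\bE e^{iu\xi-rA}=\Phi^{1/k}(u,r)$. Consequently $(X_0,a(X_0))$ is distributed as the sum of $k$
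independent copies of $(\xi,A)$.

\paragraph{Part 2. The function $a$ is affine.}
Let $\Sigma$ be the support of $(X_0,a(X_0))$. Its intersection with $I\times\bR$ is the graph of $a$.
The second coordinate is nonnegative and so has no Gaussian component. If $X_0$ has a Gaussian
component, $\Sigma$ is therefore invariant under horizontal translations, and $a$ is constant.

Otherwise the L\'evy measure of $X_0$ is infinite, because $X_0$ has no atoms. The support of the
bivariate L\'evy measure then contains points $(y_k,z_k)$ with $0\ne y_k\to0$. Splitting off a compound
Poisson factor shows that $\Sigma+(y_k,z_k)\subset\Sigma$. Hence
\[
a(x+y_k)-a(x)=z_k\qquad\mbox{whenever }x,\;x+y_k\in I .
\]
Given $y$, choose integers $n_k$ with $n_ky_k\to y$. For $x,x+y\in I$ we obtain
$a(x+y)-a(x)=\lim_kn_kz_k$, which does not depend on $x$. Since $a$ is continuous, it is affine.

\paragraph{Part 3. Constant $a$.}
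By Lemma \ref{le:upper} of the Appendix, $\bE e^{u(X_t-X_0)}\le e^{atu^2}$ for all real $u$. If $\nu$ is
the L\'evy measure of $X_t-X_0$, the L\'evy--Khintchine formula for exponential moments
\cite[Theorem 25.17]{Sato} gives $\int(\cosh uz-1)\nu(dz)\le atu^2$. Letting $u\to\infty$ shows that
$\nu=0$, so $X_t-X_0$ is Gaussian. Letting $t\to\infty$, we see that the difference of two independent
copies of $X_0$ is Gaussian, and hence so is $X_0$. An ID vector with Gaussian marginals has no L\'evy
measure. Thus $X$ is a Gaussian process, and it is an OU process by Doob's theorem.

\paragraph{Part 4. Nonconstant $a$.}
If $a$ has slope $q\neq0$, we replace $X$ by $a(X)/q^2$ and obtain $a(x)=x$. A non-degenerate ID law has
unbounded support, so $I=(l,\infty)$ with $l\ge0$. Suppose that $l>0$. For $\delta,u>0$ put
\begin{equation} \label{Z}
Z\;:=\;u(X_\delta-X_0)-2u^2\int_0^\delta(X_t-l)\,dt,\qquad \Lambda(\theta):=\log\bE e^{\theta Z}.
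\end{equation}
By Lemmas \ref{le:upper} and \ref{le:lower} there are $\epsilon,c>0$ such that, for $u=\epsilon/\delta$
and all small $\delta$,
\begin{equation} \label{twobounds}
\Lambda(1)\ge c/\delta,\qquad \Lambda(2)\le4l\epsilon^2/\delta .
\end{equation}
The vector $(X_0-l,\,X_\delta-l,\,\int_0^\delta(X_t-l)dt)$ is nonnegative and ID. Let $\nu$ be its
L\'evy measure. Its drift is $(0,0,\gamma)$ with $\gamma\ge0$, because the first two coordinates have
essential infimum zero. With $z=u(y_2-y_1)-2u^2y_3$, we have
\[
\Lambda(\theta)=-2u^2\gamma\theta+\int(e^{\theta z}-1)\,\nu(dy),\qquad\theta=1,2 .
\]
In particular $\int(e^z-1)^2d\nu=\Lambda(2)-2\Lambda(1)\le\Lambda(2)$. For $M>0$ and all real $z$,
\[
e^z-1\;\le\;(M+1)(z^+\wedge1)+M^{-1}(e^z-1)^2 ,
\]
as one sees by separating the cases $e^z-1\le M$ and $e^z-1>M$. Since $z\le uy_2$, it follows that
\[
\Lambda(1)\;\le\;(M+1)\int_0^\infty(uy\wedge1)\,\nu_0(dy)+M^{-1}\Lambda(2),
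\]
where $\nu_0$ is the L\'evy measure of $X_0$. As $\int(y\wedge1)\nu_0(dy)<\infty$, the integral is $o(u)$
when $u\to\infty$. Multiply by $\delta$, let $\delta\to0$ and use (\ref{twobounds}). We obtain
$c\le4l\epsilon^2/M$ for every $M$, which is impossible. Hence $l=0$.
\end{proof}

\begin{remark}
The coefficient $a$ and the marginal law determine a stationary diffusion. Thus an ID stationary
diffusion is determined by its marginal law, up to a linear change of time. The CIR processes are the only
ones with gamma marginals, and there is none with a Laplace, Student or normal inverse Gaussian marginal.
\end{remark}

\subsection{Concave potentials}

Fix $0<\alpha\le1$. Let $R$ be either the solution of $dR_t=\alpha\,dt+\sqrt{2R_t}\,dW_t$ on $\bR_+$, or
the chain on $\{0,1,\ldots\}$ with birth rate $k+\alpha$ and death rate $k$ in state $k$. In each case $R$
is symmetric with respect to the corresponding measure $m$ of (\ref{m}). Let $R^0$ be the same process
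with $\alpha=0$. We shall use the branching property (see \cite{SW} for the diffusion). The process $R$
started at $r$ is the sum of independent copies of $R$ started at $0$ and of $R^0$ started at $r$, and the
laws of $R^0$ form a convolution semigroup in the starting point.

\begin{lemma} \label{le:transfer}
Let $V$ be continuous, nondecreasing and concave on $\bR_+$, and let $\psi>0$. Let $X$ be a stationary
ergodic Markov process with marginal law $\pi=\psi^2m$. Suppose that, for all $t$ and all starting
points, the law of $X$ on $[0,t]$ has density
\begin{equation} \label{density}
\frac{\psi(R_t)}{\psi(R_0)}\exp\Big(-\int_0^tV(R_s)\,ds\Big)
\end{equation}
with respect to that of $R$. Then all finite dimensional distributions of $X$ have the shift property.
\end{lemma}
\begin{proof}
Let $\bQ_T$ be the finite measure on paths over $[-T,T]$ obtained by starting $R$ from $m$ at time $-T$
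and weighting by $e^{-R_{-T}-R_T}$. Take $-T\le u_1<\cdots<u_k\le T$. By symmetry and the Markov property,
\[
\bQ_T\big[e^{-\sum_js_jR_{u_j}};\,R_{u_i}\in dr\big]
\]
equals $m(dr)$ times a product of two Laplace functionals of $R$ started at $r$, one for each direction
of time. By the branching property it has the form (\ref{affine}), where $e^{-yB_i(s)}$ is the product of
the same two functionals for $R^0$ started at $y$. This function of $s$ belongs to $\cL$. By Lemma
\ref{le:base}, the distribution of $(R_{u_1},\ldots,R_{u_k})$ under $\bQ_T$ has the shift property.

Fix $t_1<\cdots<t_n$ in $(-T,T)$, and let the $u_j$ form a partition of $[-T,T]$ containing these times.
Apply Theorem \ref{th:weights} with the weights $\exp(-(u_{j+1}-u_j)V(x_j))$, pass to the marginal at
$t_1,\ldots,t_n$, and let the mesh tend to zero. Since $V\ge V(0)$, bounded convergence applies. Hence the
distribution of $(R_{t_1},\ldots,R_{t_n})$ under $\exp(-\int_{-T}^TV(R_t)dt)\,\bQ_T$ has the shift property.

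By (\ref{density}) the process $X$ is reversible, and the last path measure is the law of $X$ weighted by
$\chi(X_{-T})\chi(X_T)$, where $\chi(x)=e^{-x}/\psi(x)$. Its marginal at $t_1,\ldots,t_n$ is thus the law of
$(X_{t_1},\ldots,X_{t_n})$ weighted by
\[
P_{T+t_1}\chi(X_{t_1})\;P_{T-t_n}\chi(X_{t_n}).
\]
Now $\int\chi^2d\pi=\int e^{-2x}m(dx)<\infty$. By ergodicity and the spectral theorem,
$P_T\chi\to\int\chi\,d\pi$ in $L^2(\pi)$. The weight therefore tends in $L^1$ to a positive constant as
$T\to\infty$, and Proposition \ref{prop:basic} completes the proof.
\end{proof}

\begin{theorem} \label{th:sufficient}
Let $b\in C^2(\bR_+)$ with $\alpha=b(0)\in(0,1]$. Suppose that the function $V$ of (\ref{potential}) is
concave and that
\[
\pi(x)\;:=\;x^{\alpha-1}\exp\int_0^x\frac{b(y)-\alpha}{y}\,dy
\]
is integrable on $\bR_+$. Then the stationary solution of $dX_t=b(X_t)\,dt+\sqrt{2X_t}\,dW_t$ is ID.
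\end{theorem}
\begin{proof}
The scale density of $X$ is $1/(x\pi(x))$. Since $\int_1^\infty x^{-1/2}dx=\infty$, the Cauchy--Schwarz
inequality shows that it is not integrable at infinity. Thus $X$ does not explode, and it is ergodic
with stationary density proportional to $\pi$.

Put $g(x)=(b(x)-\alpha)/2x$ and $\psi(x)=C\exp\int_0^xg$, with $C$ chosen so that $\psi^2m$ is the
stationary law. Then $\psi\in C^2(\bR_+)$ and
\begin{equation} \label{Riccati}
\frac{x\psi''+\alpha\psi'}{\psi}\;=\;x(g'+g^2)+\alpha g\;=\;V .
\end{equation}
By It\^o's formula, (\ref{density}) is the stochastic exponential of $\int g(R_s)\sqrt{2R_s}\,dW_s$.
By Girsanov's theorem and non-explosion, it is the density of the diffusion with drift $\alpha+2xg=b$.

It remains to check that $V$ is nondecreasing. For smooth $f$ with compact support in $(0,\infty)$,
(\ref{Riccati}) and integration by parts give
\[
\int\big(xf'^2+Vf^2\big)\,dm\;=\;\int x\psi^2\big((f/\psi)'\big)^2dm\;\ge\;0 .
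\]
If the concave function $V$ decreased somewhere, we would have $V(x)\le-cx$ for some $c>0$ and all large
$x$. The left hand side would then be negative for $f(\cdot/\lambda)$ with $f\neq0$ and $\lambda$ large.
Hence Lemma \ref{le:transfer} and Proposition \ref{prop:basic}(a) apply.
\end{proof}

\begin{remark}
Every smooth concave potential which tends to infinity occurs in Theorem \ref{th:sufficient}, up to an
additive constant. One takes for $\psi$ the ground state of $-xf''-\alpha f'+Vf$ in $L^2(m)$, with
reflection at $0$, and sets $b=\alpha+2x\psi'/\psi$. The hypotheses of the theorem are not necessary,
since (\ref{CIR}) is also ID for $\alpha>1$.
\end{remark}

\begin{remark}
These diffusions have the coverage structure of \cite{MZ}. Weight $(X_{t_1},\ldots,X_{t_n})$ by
$e^{-\lambda X_{t_j}}$ and let $\lambda\to\infty$. In the limit the L\'evy measure is restricted to
$\{y_j=0\}$, while the coordinates before and after $j$ become independent by the Markov property.
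Hence the L\'evy measure is carried by vectors whose positive coordinates are consecutive. As in
\cite{MZ}, each pulse is ON during a single interval.
\end{remark}

\begin{theorem} \label{th:chains}
Consider a positive recurrent birth and death chain on $\{0,1,\ldots\}$ with birth rates $p_k$ and death
rates $q_k$, where $q_0=0$. Suppose that the sequence $p_k+q_k$ is concave and that
\[
p_k\,q_{k+1}=c\,(k+1)(k+\alpha),\qquad k\ge0,
\]
for some $c>0$ and $0<\alpha\le1$. Then the stationary chain is ID.
\end{theorem}
\begin{proof}
By a linear change of time we may take $c=1$. The rates grow at most linearly, so there is no explosion.
Define $\psi$ by $\psi(k+1)/\psi(k)=p_k/(k+\alpha)$. Then $q_{k+1}/(k+1)=\psi(k)/\psi(k+1)$, and after
normalization the stationary law is $\psi^2m$. In the likelihood ratio of the chain with respect to $R$
the ratios of the jump rates telescope. This gives (\ref{density}) with the concave sequence
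$V(k)=p_k+q_k-2k-\alpha$, which we interpolate linearly.

Since $p_k+q_{k+1}\ge2\sqrt{p_kq_{k+1}}\ge2k$, we have $\sum_{k\le K}V(k)\ge-CK$ for a constant $C$ and
all $K\ge1$. A concave sequence with this property is nondecreasing. Now apply Lemma \ref{le:transfer}
and Proposition \ref{prop:basic}(a).
\end{proof}

The next result explains why the new diffusions cannot be found by requiring superpositions to be Markov.
Its first step is the argument of Burke and Rosenblatt \cite{BR} for functions of reversible chains.

\begin{proposition} \label{prop:sum}
Let $X$ be an ID stationary diffusion and let $X'$ be an independent copy. Then $X+X'$ is Markov if and
only if $X$ is an affine image of an OU or a CIR process.
\end{proposition}
\begin{proof}
Sufficiency is classical \cite{SW}. For necessity we may assume, by Theorem \ref{th:necessary}, that
$I=(0,\infty)$ and $a(x)=x$. Let $\pi$ be the marginal law and put $T_t=P_t\otimes P_t$. Let $\Pi$ be the
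orthogonal projection of $L^2(\pi\otimes\pi)$ onto the functions of $x+x'$. If $X+X'$ is Markov, then
$\Pi T_{2t}\Pi=(\Pi T_t\Pi)^2$. As $T_t$ is self-adjoint, every $F$ with $\Pi F=F$ satisfies
$\|T_tF\|=\|\Pi T_tF\|$, and so $T_tF=\Pi T_tF$.

Take $F=e^{-x-x'}$ and put $\varphi_t(x)=\bE_xe^{-X_t}$. Then $\varphi_t(x)\varphi_t(x')$ is a function of
$x+x'$. Since $\varphi_t$ is positive and continuous, $\log\varphi_t$ is affine. Hence
\[
x-b(x)=\lim_{t\downarrow0}t^{-1}\big(\log\varphi_t(x)+x\big)
\]
is affine too, say $b(x)=\alpha-\beta x$. The marginal density is proportional to
$x^{\alpha-1}e^{-\beta x}$, and its integrability forces $\alpha,\beta>0$.
\end{proof}

\section{Further examples}

\begin{example} \label{ex:gamma}
Let $\frac12\le\gamma\le1$, $0<\alpha\le1$, $\alpha+\gamma\ge1$ and $\theta>0$. Then the stationary solution of
\begin{equation} \label{gengamma}
dX_t=(\alpha-2\theta X_t^\gamma)\,dt+\sqrt{2X_t}\,dW_t
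\end{equation}
is ID. Its marginal density is proportional to $x^{\alpha-1}\exp(-2\theta x^\gamma/\gamma)$. Taking
$\alpha=\gamma$ gives the Weibull laws with shape parameter in $[\frac12,1]$.

To see this, put $z=x+\epsilon$ and $g_\epsilon=-\theta z^{\gamma-1}$, and consider the smooth drift
$\alpha+2xg_\epsilon$. By (\ref{Riccati}) its potential is
\[
\theta^2z^{2\gamma-1}-\theta(\alpha+\gamma-1)z^{\gamma-1}-\epsilon\theta^2z^{2\gamma-2}
-\epsilon\theta(1-\gamma)z^{\gamma-2}.
\]
Each of the four terms is concave, so Theorem \ref{th:sufficient} applies. As $\epsilon\to0$, the
Girsanov integrands $\sqrt{2x}\,g_\epsilon(x)$ converge for $x>0$, and their absolute values are bounded by
$\sqrt2\,\theta x^{\gamma-1/2}$. The densities with respect to $R$ therefore converge in probability to
that of (\ref{gengamma}). All of them have mean one, so they converge in $L^1$. The stationary densities
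also converge in $L^1$, and infinite divisibility passes to the limit.
\end{example}

\begin{example}
For $p\ge1$ and $c>0$ let $Y$ be the stationary solution of the Langevin equation
\[
dY_t=-c\,{\rm sgn}(Y_t)\,|Y_t|^{p-1}dt+dW_t .
\]
Then {\em the process $Y^2$ is ID if and only if $p\le2$.} Indeed, for $p\le2$ the process $Y^2/2$ solves
(\ref{gengamma}) with $\alpha=\frac12$ and $\gamma=p/2$. For $p>2$ the tail of $Y_0^2$ is too light for a
non-Gaussian ID law \cite[Theorem 26.1]{Sato}. The case $p=2$ is the squared OU process. When $p=1$, the
process $|Y|$ is reflected Brownian motion with drift $-c$, the heavy traffic limit of the $M/M/1$ queue.
Its square is ID, whereas by Theorem \ref{th:necessary} the process itself is not.
\end{example}

\begin{example}
Take the birth and death rates
\[
p_k=\frac{(k+1)(k+2)}{k+3},\qquad q_k=\frac{2k(k+2)}{k+1}.
\]
Then $p_kq_{k+1}=2(k+1)^2$, and $p_k+q_k=3k+2-\frac{4}{(k+1)(k+3)}$ is concave. The stationary
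probabilities are proportional to $2^{-k}(k+2)^{-2}$. By Theorem \ref{th:chains} this is a stationary,
reversible, ID Markov chain with full support, whose marginal is neither Poisson nor negative binomial.
Wolpert and Brown \cite{WB} state that these are the only marginals possible, apart from the constant
and i.i.d.\ cases. That statement therefore needs an additional hypothesis, both in continuous time
and, by sampling, in discrete time.
\end{example}

\begin{example}
Let $Q$ be a symmetric M-matrix and let $\epsilon>0$. The free field with $\delta$-pinning (see Bolthausen
and Velenik \cite{BV}) has law proportional to
\[
e^{-\phi^\top Q\phi}\prod_i\big(d\phi_i+\epsilon\,\delta_0(d\phi_i)\big).
\]
It is the weak limit, as $\lambda\to\infty$, of the Gaussian field weighted by
$\prod_i(1+\epsilon\sqrt{\lambda/\pi}\,e^{-\lambda\phi_i^2})$. These weights are log-convex in $\phi_i^2$, so
$(\phi_i^2)_i$ is ID by Theorem \ref{th:permanental}. Having an atom at the origin, it is compound Poisson.
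Thus the pinned set $\{i:\phi_i=0\}$ is exactly the set left uncovered by a Poisson process of subsets of
the sites.
\end{example}

\appendix
\section{Appendix}
\subsection{Exponential bounds for stationary diffusions}

The first bound uses the forward and backward martingales of Lyons and Zheng \cite{LZ}.

\begin{lemma} \label{le:upper}
For every stationary diffusion, all real $u$ and all $t>0$,
\[
\bE\exp\Big(u(X_t-X_0)-u^2\int_0^ta(X_s)\,ds\Big)\;\le\;1 .
\]
\end{lemma}
\begin{proof}
Let $f$ be as in (D.2), and let $M$ be the corresponding martingale, started at zero. Let $\widehat M$ be
the same martingale for the reversed process $(X_{t-s})_{s\le t}$. Then
$f(X_t)-f(X_0)=\frac12(M_t-\widehat M_t)$. At time $t$ both martingales have quadratic variation $2A$, where
$A=\int_0^t(af'^2)(X_s)ds$. By the Cauchy--Schwarz inequality,
\[
\bE\,e^{u(f(X_t)-f(X_0))-u^2A}\;\le\;
\big(\bE e^{uM_t-u^2A}\big)^{1/2}\big(\bE e^{-u\widehat M_t-u^2A}\big)^{1/2}\;\le\;1 .
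\]
Let $f'\ge0$ increase to $1$ on $I$, and use (D.1) and Fatou's lemma.
\end{proof}

\begin{lemma} \label{le:lower}
Let $X$ be a stationary diffusion with $a(x)=x$ and $I=(l,\infty)$, where $l>0$. There are $\epsilon,c>0$
such that, for $u=\epsilon/\delta$ and all small $\delta$, the variable $Z$ of (\ref{Z}) satisfies
$\log\bE e^Z\ge c/\delta$.
\end{lemma}
\begin{proof}
Choose $\epsilon$ so small that $K=[l+\epsilon,(l+4\epsilon)e^{2\epsilon}]$ is contained in $(l,3l/2)$.
We may condition on the event $X_0\in[l+2\epsilon,l+3\epsilon]$, whose probability is positive and does not
depend on $\delta$. Let $\tau$ be the exit time from the interior of $K$. Up to time $\tau$ we have
$X_t=X_0+M_t+\int_0^tb(X_s)ds$, where $M$ is a martingale with quadratic variation $2\int_0^tX_sds$. Define
a probability measure $\bQ$ by the density
\[
D\;=\;\exp\Big(uM_{\delta\wedge\tau}-u^2\int_0^{\delta\wedge\tau}X_s\,ds\Big).
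\]
Under $\bQ$ the drift of $X$ up to time $\delta\wedge\tau$ is $b(X)+2uX$. As $\delta\to0$, the martingale
part and the integral of $b$ tend uniformly to zero in $\bQ$-probability, while $2u\delta=2\epsilon$. By
Gronwall's inequality, $\sup_{t\le\delta\wedge\tau}|X_t-X_0e^{2ut}|$ also tends to zero in
$\bQ$-probability. Hence $\bQ(\tau>\delta)\to1$. On the event $\{\tau>\delta\}$,
\[
Z-\log D\;=\;u\int_0^\delta b(X_s)\,ds+u^2\int_0^\delta(2l-X_s)\,ds
\;\ge\;\frac{l\epsilon^2}{2\delta}-\epsilon\max_K|b| .
\]
The assertion follows with $c=l\epsilon^2/4$.
\end{proof}

\end{document}
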